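# A (0.85 − ε)-Approximation for Mutual-Information Task Assignment in Crowdsourcing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the assignment of binary tasks to workers with known error probabilities, under load and budget constraints, so as to maximize the mutual information between task values and answers. Tarable, Nordio, Leonardi and Ajmone Marsan cast this problem as submodular maximization over a matroid, which gives a ratio of 1/2 for the greedy algorithm and of 1 − 1/e ≈ 0.632 for a more expensive method. We go beyond these ratios by using the way in which binary symmetric channels combine. We prove that: i) a deterministic polynomial-time algorithm attains the ratio 0.85 − ε for arbitrary error probabilities; ii) no algorithm can guarantee more than 0.864 times the value of the linear relaxation we use; iii) attaining the ratio 0.975 is NP-hard.

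## I. Introduction

In a crowdsourcing system, a requester compensates for unreliable workers by submitting each task to several of them. Workers tolerate a limited load and every answer has a cost, so tasks compete for the best workers. When reputations are known, deciding who answers what is a combinatorial optimization problem.

Tarable, Nordio, Leonardi and Ajmone Marsan [1], [2] formalized this problem. They proved that the feasible allocations form a matroid and that the mutual information between tasks and answers is submodular. Hence the greedy algorithm is a 1/2-approximation, and the algorithm of [3] is a (1 − 1/e)-approximation. To our knowledge, the latter is still the best guarantee for the problem. The hardness argument in [1] concerns general monotone objectives, and does not address mutual information itself.

Better ratios are known for related allocation problems. For submodular welfare with demand queries, Feige and Vondrák [4] exceeded 1 − 1/e, and Wu and Liu [5] recently reached 0.64443. Chakrabarty and Goel [6] obtained 3/4 for budget-additive valuations. Kell and Sun [7] gave curvature-dependent ratios for concave functions of additive valuations. These models have no global assignment budget, and the last two require an additive structure that is not given here.

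The goal of this paper is to exploit the specific form of mutual information. Our rounding is a variant of that of Shmoys and Tardos [8], which Feng and Li [9] applied to Nash social welfare. The closest method is that of Feng, Hu and Li [10]. From them we take the idea of a relaxation made of linear bounds that treat large items separately. From [10], [11] we take the comparison of all rounded bundles with one common level. We also use information combining [12]–[14] and equivalent Gaussian channels [15]. The new ingredients are two-sided estimates of mutual information through a single additive quantity, and linear bounds that lose at most 15% on every rounded bundle.

Our main findings are the following:

- one linear program and one minimum-cost flow give a (0.85 − ε)-approximation, for any number of worker classes (Theorem V.1);
- for this kind of relaxation, the constant 0.85 is within 0.014 of the best possible (Proposition V.2);
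- a 0.975-approximation is NP-hard, even with unit loads (Proposition III.1).

Section II describes the model. Section III formulates the problem and states our estimates. Section IV presents the algorithm, Section V proves its guarantee, and Section VI concludes. The technical proofs are in the appendices.

## II. System Assumptions

We adopt the model of [1]. There are $T$ tasks, with independent uniform values $\tau_t\in\{\pm1\}$, and $W$ workers. On task $t$, worker $w$ acts as a binary symmetric channel (BSC) with a known rational error probability $p_{tw}$. Errors are independent. Since answers can be flipped, we assume $0\le p_{tw}\le 1/2$. In [1], the $p_{tw}$ used for the allocation depends on $w$ only through its class. We allow every worker to form its own class.

An *allocation* is a set $\mathcal G$ of task-worker pairs. It is feasible if $|\mathcal G|\le C$ and every worker $w$ occurs in at most $r_w$ pairs, for given integers $C$ and $r_w$.

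A *panel* $S$ is a finite collection of workers answering the same task. We write $H(S)$ for the conditional entropy, in bits, of the task value given their answers, and $f(S)=1-H(S)$. The *equivocation* of a worker with error probability $p$ is $u=h(p)$, where $h$ is the binary entropy function. We also write $a(u)=4p(1-p)$.

## III. Problem Formulation

### A. Optimal allocation

Let $S_t$ be the panel that $\mathcal G$ gives to task $t$. The objective, called $P_3$ in [1], is the overall mutual information

$$I(\mathcal G)=\sum_{t=1}^T f(S_t).$$

We denote its maximum over feasible allocations by OPT.

**Proposition III.1.** *It is NP-hard to approximate OPT within a factor 0.975. This holds even if $r_w=1$ for all $w$, $C=W$, and the error probabilities take only three values.*

The proof is in Appendix D.

### B. Mutual information of a panel

Define the *strength* of a worker with equivocation $u$, and a companion function $\Theta$, by

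$$y(u)=2.5\,(u^{-0.4}-1),\qquad \Theta(V)=(1+0.4V)^{2.5},$$

with $y(0)=\infty$. Then $y(u)\ge\ln(1/u)\ge 1-u$, $\Theta(y(u))=1/u$ and $\Theta'(y(u))=u^{-0.6}$.

**Proposition III.2.** *A panel with equivocations $u_i$ and total strength $V=\sum_i y(u_i)$ satisfies*

$$H(S)\ge\prod_i u_i\qquad\text{and}\qquad H(S)\ge 0.921\,e^{-0.83V}.$$

The proof is in Appendix A.

For the opposite direction, let $d_0=0.6286\ldots$ solve $\Theta'(d_0)=1.4$. Let $\Psi$ equal $\Theta$ on $[0,d_0]$ and follow the tangent at $d_0$ afterwards. Then

$$0.8719+1.4V\le\Psi(V)\le\Theta(V).\tag{1}$$

The function $G=1-1/\Psi$ is increasing and concave, with $G(0)=0$.

The *leader* of a panel is a most reliable member. An empty panel is given a leader with $u=1$. A panel is *regular* if all members other than the leader have equivocation at least 0.149.

**Proposition III.3.** *Let $S$ be a regular panel whose leader has equivocation $u$ and strength $d$, and whose other members have total strength $R$. Put $\sigma(u)=\min\{u^{-0.6},1.5\}$. Then*

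$$f(S)\ge G(d+R),\tag{2}$$

$$1/H(S)\ge 1/u+\sigma(u)R,\tag{3}$$

$$f(S)\ge 1-u+a(u)\,G(R).\tag{4}$$

The proof is in Appendix B.

### C. Linear bounds

A *linear bound* is a pair $(c,q)$, made of a constant $c\ge0$ and a function $q\ge0$, such that $f(S)\le c+\sum_{i\in S}q(u_i)$ for every panel. The *trivial* bound is $(1,0)$. For $0<\lambda\le1$, define

$$P_\lambda(u)=\begin{cases}1-u,&u\le\lambda,\\ 1-\lambda-\lambda\ln(u/\lambda),&u>\lambda,\end{cases}$$

$$c_\lambda=\min\Big\{P_\lambda(1),\;1-\frac{\lambda}{0.83}\Big(1+\ln\frac{0.7644}{\lambda}\Big)\Big\},$$

$$q_\lambda(u)=\min\{\lambda y(u),\;P_\lambda(u)-c_\lambda\}.$$

**Proposition III.4.** *Every pair $(c_\lambda,q_\lambda)$ is a linear bound.*

We select $\lambda$ according to a *level* $\psi$:

| $\psi$ | $[0,0.14]$ | $(0.14,0.23]$ | $(0.23,0.28]$ | $(0.28,0.3]$ | $(0.3,4.2]$ |
|---|---|---|---|---|---|
| $\lambda(\psi)$ | 1 | 0.7 | 0.6 | 0.56 | $0.1475/(0.85\psi)$ |

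One bound is then nearly tight on all the panels that reach level $\psi$ with their leader and do not exceed it without their leader.

**Proposition III.5.** *Let $S,d,R$ be as in Proposition III.3. If $R\le\psi\le d+R$, $\psi\le4.2$ and $\lambda=\lambda(\psi)$, then*

$$f(S)\ge0.85\Big(c_\lambda+\sum_{i\in S}q_\lambda(u_i)\Big).$$

Both propositions are proved in Appendix C.

## IV. Allocation Strategies

### A. Greedy task assignment

The ratio 1/2 is tight for the greedy algorithm. Take two tasks, $C=2$, and two workers of unit load, with error probabilities $(0,p)$ and $(p,1/2)$ on the two tasks, where $p>0$ is small. Greedy gives the first task to the first worker and obtains one bit in total. The optimum is $2-2h(p)$.

### B. Assignment by linear programming

Fix $0<\varepsilon<1$ and put $\eta=0.01/\lceil1/\varepsilon\rceil$. Let $\mathcal L$ contain the trivial bound and the bounds with parameter $\lambda(\psi)$, for all multiples $\psi$ of $\eta$ in $[0,4.2]$. The algorithm has three steps.

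**Step 1.** Compute an optimal solution $(x,z)$ of

$$\begin{aligned}\max\ &\sum_t z_t\\ \text{s.t. }& z_t\le c+\sum_w q(h(p_{tw}))\,x_{tw}\quad\text{for all }t\text{ and }(c,q)\in\mathcal L,\\ &\sum_t x_{tw}\le r_w\ \text{ for all }w,\qquad\sum_{t,w}x_{tw}\le C,\qquad0\le x_{tw}\le1.\end{aligned}\tag{5}$$

The numbers $c$ and $q(h(p_{tw}))$ are rounded up to rationals, within a factor $1+\eta$. Polynomially many bits suffice, since $q_\lambda(u)\ge\lambda(1-u)$ and $q_\lambda(1)=0$.

**Step 2.** For each task $t$, order the workers by nondecreasing $p_{tw}$. Let $n_{tj}$ be the sum of $x_{tw}$ over the first $j$ workers. For $k=1,\dots,\lfloor n_{tW}\rfloor$, the *$k$-th pivot* is the worker in position

$$j_k=\min\{j:n_{tj}\ge k\}.$$

If the first pivot exists and has error probability at most 0.0215, select the trivial bound for $t$.

Otherwise, let $\psi_t$ be the total strength of the pivots, and compute a multiple $\psi'_t$ of $\eta$ in $[\psi_t,\psi_t+2\eta]$. Select the bound with parameter $\lambda(\psi'_t)$ if $\psi'_t\le4.2$, and the trivial bound if not.

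Write $B_t(x)$ for the right-hand side of the selected constraint in (5).

**Step 3.** Consider the polytope of the vectors $g$ that satisfy the last line of (5) and

$$\lfloor n_{tj}\rfloor\le\sum_{w\text{ among the first }j\text{ for }t}g_{tw}\le\lceil n_{tj}\rceil\quad\text{for all }t,j.\tag{6}$$

Output a vertex that maximizes the affine function $\sum_tB_t(g)$.

**Proposition IV.1.** *The output is the incidence vector of a feasible allocation, and $\sum_tB_t(g)\ge\sum_tB_t(x)$. Moreover, for every task and every $k\ge1$:*

1. *if the $k$-th pivot exists, the $k$-th best member of the panel exists and is at least as reliable;*
2. *if the $(k+1)$-th best member exists, the $k$-th pivot exists and is at least as reliable.*

*Proof.* The sets of pairs summed in (6) form a laminar family. So do those summed in the load and budget constraints. The incidence matrix of the union of two laminar families is totally unimodular [19, Ch. 41], and optimizing over it is a minimum-cost flow problem. The polytope is therefore integral. It also contains $x$, which proves the first claim.

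Let $i_1<i_2<\cdots$ be the positions of the members of the panel. The lower bound in (6), at $j=j_k$, gives $i_k\le j_k$. The upper bound, at $j=i_{k+1}$, gives $n_{t,i_{k+1}}>k$, and so $j_k\le i_{k+1}$. ∎

## V. Results

**Theorem V.1.** *For every $\varepsilon\in(0,1)$ and arbitrary error probabilities, loads and budget, the algorithm of Section IV-B returns a feasible allocation $\mathcal G$ with*

$$I(\mathcal G)\ge(0.85-\varepsilon)\,\mathrm{OPT}.$$

*It is deterministic, and runs in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* The running time is immediate, since $|\mathcal L|=O(1/\varepsilon)$. We claim that every task satisfies

$$0.85\,B_t(g)\le(1+\eta)(1+20\eta)f(S_t).\tag{7}$$

Note that $0.149<h(0.0215)<0.15$. If the first pivot has error probability at most 0.0215, so does the leader. Then $f(S_t)\ge0.85$, and (7) holds for the trivial bound.

Otherwise, Proposition IV.1 shows that $S_t$ is regular and that $R\le\psi_t\le d+R$. There are three cases.

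- If $\psi'_t>4.2$, then $\psi_t\ge4.18$. By (1) and (2), $f(S_t)\ge G(4.18)>0.85$.
- If $\psi'_t\le0.14$, then $\lambda(\psi'_t)=\lambda(\psi_t)$, and Proposition III.5 applies directly.
- In the remaining case, $f(S_t)\ge G(0.12)>0.1$. Add fictitious workers, none stronger than the leader, with total strength $\psi'_t-\psi_t\le2\eta$. The enlarged panel satisfies the hypotheses of Proposition III.5 at level $\psi'_t$. The value of the linear bound has not decreased. By submodularity [1] and $1-u\le y(u)$, the mutual information has grown by at most $2\eta\le20\eta f(S_t)$.

The factor $1+\eta$ accounts for the rounding of the coefficients, so (7) follows.

By Proposition III.4, program (5) is a relaxation of the problem. Hence

$$\sum_tB_t(g)\ge\sum_tB_t(x)\ge\sum_tz_t\ge\mathrm{OPT}.$$

Summing (7) and using $\eta\le\varepsilon/100$ completes the proof. ∎

The algorithm never evaluates the mutual information of a panel, whose computation in [1] is exponential in the number of classes. Since (7) holds task by task, the theorem also extends to any nonnegative weighted sum of the $f(S_t)$, by weighting the objectives in Steps 1 and 3.

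The guarantee holds relative to the value of (5), and in this sense it is nearly tight.

**Proposition V.2.** *There is an instance on which OPT is less than 0.864 times the value of (5), for every nonempty family $\mathcal L$ of linear bounds.*

The proof is in Appendix D.

## VI. Concluding Remarks

Mutual information can be optimized considerably better than its submodularity alone guarantees. Unless P = NP, the approximation threshold of the problem of [1] lies between 0.85 and 0.975. We have not determined its exact value. By Proposition V.2, a ratio above 0.864 requires a stronger relaxation or a different kind of analysis.

## Appendix A: Combining Channels and Proof of Proposition III.2

### Two channels

The facts in this subsection are standard [12]–[14]. Let $N$ be the random positive integer with

$$\mathbb P\{N=n\}=\frac1{n(2n-1)\ln4}.$$

The Taylor series of $h$ gives $h(p)=\mathbb E[1-X^N]$, where $X=(1-2p)^2$. Consider two BSCs with parameters $X,Y$ and equivocations $u,v$. The product of their answers is a sign with squared mean $XY$, so their joint equivocation is

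$$K(u,v)=u+v-\mathbb E[1-(XY)^N]=\mathbb E[(1-X^N)(1-Y^N)].\tag{8}$$

Since $1-X^N\ge1-X=a(u)$, we obtain

$$K(u,v)\le u-a(u)(1-v).\tag{9}$$

Mrs. Gerber's lemma [20] states that $h(p(1-p')+p'(1-p))$ is a convex function of $h(p)$ for fixed $p'$. Thus $K$ is concave in each argument. From $K(0,v)=0$ and $K(1,v)=v$, we get $K(u,v)\ge uv$.

Every binary-input symmetric channel is equivalent to a BSC whose error probability is random and revealed to the receiver. This covers panels and Gaussian channels. If $U,U'$ are the random equivocations of two independent such channels, their joint equivocation is $\mathbb EK(U,U')$. By the above and Jensen's inequality,

$$\mathbb EU\cdot\mathbb EU'\le\mathbb EK(U,U')\le\mathbb EK(\mathbb EU,U')\le K(\mathbb EU,\mathbb EU').\tag{10}$$

We also need two bounds on $a$:

$$a(u)\ge u^{1.4},\qquad u\le1.64\,a(u)+0.0162.\tag{11}$$

The first follows from Topsøe's inequality $h(p)\le(4p(1-p))^{1/\ln4}$ [16]. For the second, $u=\mathbb E[1-(1-a)^N]$ is concave in $a$. Its tangent at $p=1/85$ has slope $1.6365\ldots$ and intercept $0.01616\ldots$.

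### The Gaussian channel

Let $\Gamma(s)$ be the equivocation of $\tau$ given $\sqrt s\,\tau+Z$, with $Z$ standard normal. Let

$$\mu(s)=e^{-s/2}\,\mathbb E\,\mathrm{sech}(\sqrt sZ)$$

be the minimum mean-square error in estimating $\tau$. The I-MMSE identity [17] reads $\Gamma'=-\mu/\ln4$. Using $\mathrm{sech}\,b=\int_0^\infty\cos(bx)\,\mathrm{sech}(\pi x/2)\,dx$, we obtain

$$\mu(s)=\int_0^\infty\frac{e^{-s(1+x^2)/2}}{\cosh(\pi x/2)}\,dx,\qquad\Gamma(s)=\frac1{\ln2}\int_0^\infty\frac{e^{-s(1+x^2)/2}}{(1+x^2)\cosh(\pi x/2)}\,dx.$$

We use three values of these classical functions, each accurate to within $10^{-5}$:

$$\Gamma(1)=0.51406,\qquad\Gamma(2)=0.27855,\qquad\mu(2)=0.23102.$$

The trapezoidal rule with step 1/4 reproduces them.

As a mixture of exponentials, $\Gamma$ is log-convex. The tangent of $\ln\Gamma$ at $s=2$ gives, with $\beta=\mu(2)/\Gamma(2)\in[0.8293,0.8295]$,

$$\Gamma(V\ln4)\ge\Gamma(2)\,e^{\beta/\ln2}e^{-\beta V}\ge0.921\,e^{-0.83V}\qquad(V\ge0).\tag{12}$$

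### Proof of Proposition III.2

The product bound follows from the first inequality in (10). For the other bound we may assume that all $u_i>0$.

If $U$ is the random equivocation of the Gaussian channel, then $\mu=\mathbb E\,a(U)\ge\Gamma^{1.4}$, by (11) and Jensen's inequality. Hence

$$\frac d{ds}\,y(\Gamma(s))=\frac{\mu(s)}{\Gamma(s)^{1.4}\ln4}\ge\frac1{\ln4}.$$

So the number $s_i$ with $\Gamma(s_i)=u_i$ satisfies $s_i\le y(u_i)\ln4$.

Replace the workers, one at a time, by Gaussian channels with parameters $s_i$. By the middle inequality in (10), the joint equivocation does not increase. The parameters of independent Gaussian channels add, so

$$H(S)\ge\Gamma\Big(\sum_is_i\Big)\ge\Gamma(V\ln4).$$

Now apply (12). ∎

## Appendix B: Proof of Proposition III.3

Put $u_0=1/\Theta(d_0)=0.5707\ldots$.

**Lemma B.1.** *If $u,v\ge u_0$, then $1/K(u,v)\ge\Theta(y(u)+y(v))$.*

*Proof.* Let $x=1-u=\mathbb EX^N$. We first show that

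$$\mathrm{Var}(X^N)\le0.39x^2-0.5x^3\le2.5\,(u-u^{1.4})^2.\tag{13}$$

*The first inequality.* Write $x=XF(X)/\ln4$, where

$$F(X)=\sum_{n\ge0}\frac{X^n}{(n+1)(2n+1)}=1+\nu.$$

Since $x<0.4293$, we have $X\le0.534$ and $\nu\le0.12$. With $k=0.3607>1/(2\ln4)$, it suffices to prove

$$F(X^2)\ln4\le F(X)^2\,(1.39-kXF(X)).\tag{14}$$

The right-hand side equals

$$1.39-kX+(2.78-3kX)\,\nu+(1.39-3kX-kX\nu)\,\nu^2.$$

The last parenthesis is at least 0.78. Replace it by 0.78 and expand in $X$. All coefficients of degree at least two are nonnegative, because each coefficient of $\nu$ is at least 0.4 times the preceding one. Truncation therefore gives the lower bound

$$1.39+0.1026X+0.0266X^2+0.0444X^3+0.0358X^4+0.0275X^5.$$

Also $F(X^2)\le1+X^2/6+X^4/15+X^6/(28(1-X^2))$. So the left-hand side of (14) is at most $1.3863+0.2311X^2+0.1123X^4$. The difference of the two polynomials is

$$0.0037+0.1026X-0.2045X^2+0.0444X^3-0.0765X^4+0.0275X^5.$$

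It is concave on $[0,0.534]$ and exceeds 0.0018 at both ends. This proves (14).

*The second inequality.* The binomial series gives

$$2.5\,(u^2-2u^{2.4}+u^{2.8})=0.4x^2-0.56x^3+0.084x^4+0.0336x^5+\cdots.$$

The omitted terms are positive. Indeed, from degree four on, the coefficients of $(1-x)^{2.4}$ and $(1-x)^{2.8}$ are negative, and the former are at least as large in modulus. It remains to check that

$$0.01-0.06x+0.084x^2+0.0336x^3>0.$$

This function is convex for $x\ge0$. At $x=0.3$ it has value $0.0004672$ and slope $-0.000528$, so it is positive on $[0,1]$. This proves (13).

*Conclusion.* Put $\xi=(1-u^{0.4})(1-v^{0.4})$. By (8), the Cauchy–Schwarz inequality and (13),

$$K(u,v)=uv+\mathrm{Cov}(X^N,Y^N)\le uv\,(1+2.5\xi)\le uv\,(1-\xi)^{-2.5}.$$

The last expression equals $(u^{-0.4}+v^{-0.4}-1)^{-2.5}=1/\Theta(y(u)+y(v))$. ∎

**Lemma B.2.** *If $0<u\le v$ and $v\ge0.149$, then $1/K(u,v)\ge1/u+\sigma(u)\,y(v)$.*

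*Proof.* For $u\ge u_0$, use Lemma B.1 and the convexity of $\Theta$. The case $v=1$ is trivial. Otherwise, (9) and (11) give $1/K(u,v)-1/u\ge y(v)/Q(u,v)$, where

$$Q(u,v)=y(v)\Big(\frac{u^{0.6}}{1-v}-u\Big)=u^{0.6}\big[1+y(v)\,(D(v)-u^{0.4})\big]$$

and $D(v)=1/(1-v)-1/y(v)$. We must show that $Q\le\max\{u^{0.6},2/3\}$.

With $v=e^{-5b}$ we have $D=0.7+0.5\coth(2.5b)-0.2\coth b$. This increases with $b$, because $\sinh(2.5b)\ge2.5\sinh b$. So $D$ is decreasing in $v$.

If $D(v)\le u^{0.4}$, we are done. This covers all $u\ge0.5$, since $D(0.5)<0.75<0.5^{0.4}$.

If $D(v)>u^{0.4}$, then $Q$ grows as $v$ decreases, so we may take $v=\max\{u,0.149\}$. Moreover, $Q(u,0.149)$ is increasing in $u$ for $u\le0.149$. It thus suffices to prove $Q(u,u)\le2/3$ for $u\in[0.149,0.5]$. With $b=u^{0.2}\in[0.68,0.875]$, this is equivalent to

$$11-19b^2+15b^7\le\frac4{b(1+b)}.$$

Both sides are convex on this interval. At its two ends, the left-hand side is below 3.23 and 2.35. There, the tangent of the right-hand side at $b=0.8$ is above 3.37 and 2.40, respectively. This tangent therefore separates the two sides. ∎

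*Proof of Proposition III.3.* The case $u=0$ is trivial. Otherwise, start from the leader and add the other members one at a time. Let $u'\le u$ be the equivocation of the current panel, and let $v\ge\max\{u,0.149\}$ be that of the next member. By (10), the new equivocation is at most $K(u',v)$.

Lemma B.2 and $\sigma(u')\ge\sigma(u)$ give (3).

Initially $1/H=\Theta(V)$, where $V$ is the current total strength. Every step that starts with $u'\ge u_0$ preserves $1/H\ge\Theta(V)$, by Lemma B.1. In every later step $\sigma(u')\ge1.4$, while $\Psi$ has slope at most 1.4. Those steps therefore preserve $1/H\ge\Psi(V)$. This gives (2).

Finally, the panel without its leader has equivocation at most $1-G(R)$, by (2). Then (9) and (10) give (4). ∎

## Appendix C: Proofs of Propositions III.4 and III.5

We drop the subscript $\lambda$ from $P$, $c$ and $q$.

### Proof of Proposition III.4

Put $\bar q(u)=P(u)-P(1)=\int_u^1\min\{1,\lambda/v\}\,dv$. Then $\lambda(1-u)\le\bar q(u)\le\lambda y(u)$. Since $c\le P(1)$, we have $q\ge\bar q$. We claim that

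$$f(S)\le1-\prod_iu_i\le P(1)+\sum_i\bar q(u_i).\tag{15}$$

The first inequality is in Proposition III.2. If all $u_i>\lambda$, the second is the tangent bound $1-e^{-L}\le P(1)+\lambda L$, at $L=\sum_i\ln(1/u_i)$. If instead $u_1\le\lambda$, it follows from

$$1-\prod_iu_i\le1-u_1+\lambda\sum_{i>1}(1-u_i).$$

If some member has $q(u_i)=P(u_i)-c$, then $c+\sum_iq(u_i)$ is at least the right-hand side of (15). The same holds if $c=P(1)$.

In the remaining case, $c+\sum_iq(u_i)=c+\lambda V$, and $c$ equals the second expression in its definition. That expression is at least $\max_{V\in\mathbb R}(1-0.921e^{-0.83V}-\lambda V)$. Proposition III.2 completes the proof. ∎

### Proof of Proposition III.5

Let $u$ be the equivocation of the leader. We have

$$c+\sum_iq(u_i)\le B:=\min\{c+\lambda d,\,P(u)\}+\lambda R,$$

and we show that $f(S)\ge0.85B$.

For $\psi\le0.3$, let $\psi_-$ and $\psi_+$ be the ends of the interval containing $\psi$ in the definition of $\lambda(\psi)$. Put

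$$V_+=\psi_++\ln(1/\lambda),\qquad\ell(V)=0.85\,(P(1)+\lambda V),$$

$$\gamma=\min_{v\ge0}\big[0.15(1-v)+v^{1.4}G(\psi_+)\big]=0.15-\frac3{70}\Big(\frac3{28\,G(\psi_+)}\Big)^{2.5}.$$

In each comparison below, the first number is rounded down and the second is rounded up.

| $\lambda$ | $\gamma\ge0.85\lambda\psi_+$ | $G(\psi_-)\ge\ell(\psi_-)$ | $G(V_+)\ge\ell(V_+)$ |
|---|---|---|---|
| 1 | 0.1221 ≥ 0.1190 | not needed | not needed |
| 0.7 | 0.1407 ≥ 0.1369 | 0.1273 ≥ 0.1261 | 0.4096 ≥ 0.3919 |
| 0.6 | 0.1438 ≥ 0.1428 | 0.1975 ≥ 0.1968 | 0.4947 ≥ 0.4828 |
| 0.56 | 0.1446 ≥ 0.1428 | 0.2330 ≥ 0.2313 | 0.5246 ≥ 0.5168 |

**Case 1: $u\le\lambda$.** Here $B\le1-u+\lambda R$. By (4), it suffices to prove

$$0.15(1-u)+a(u)G(R)\ge0.85\lambda R.$$

This holds at $R=0$. By concavity, we only need to check it at an upper bound for $R$.

If $\psi\le0.3$, it holds at $R=\psi_+$, by (11) and the table. If $\psi>0.3$, then $G(\psi)>0.246$, and (11) gives $0.15u\le0.246\,a(u)+0.00243$. At $R=\psi$, the left-hand side is therefore at least $0.14757>0.1475=0.85\lambda\psi$.

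**Case 2: $u>\lambda$ and $\psi\le0.3$.** Put $V'=\max\{\psi_-,\,R+\ln(1/u)\}$. Then $V'\in[\psi_-,V_+]$ and $V'\le d+R$. The table, the concavity of $G$ and (2) give

$$0.85B\le\ell(V')\le G(V')\le f(S).$$

**Case 3: $u>\lambda$ and $\psi>0.3$.** Put

$$E(\psi)=0.1777\,(1+\ln(4.405\psi))+0.0025\psi.$$

The definitions of $c$ and $\lambda(\psi)$ give $1-0.85(c+\lambda\psi)\ge E(\psi)/\psi$. Let $d_1=0.4$ if $\psi\le0.4$, and $d_1=0.78$ otherwise. We first prove that

$$G(\psi+\delta)\ge0.85\,(c+\lambda(\psi+\delta))\qquad\text{for }0\le\delta\le d_1.\tag{16}$$

By concavity, it suffices to show that

$$\frac{\psi}{\Psi(\psi+\delta)}+0.1475\,\delta\le E(\psi)\qquad\text{for }\delta\in\{0,d_1\}.\tag{17}$$

By (1), the left-hand side is at most

$$A_\delta(\psi)=\frac\psi{b+1.4\psi}+0.1475\,\delta,\qquad b=0.8719+1.4\delta.$$

Now $\psi A_\delta'=b\psi/(b+1.4\psi)^2\le1/5.6$, whereas $\psi E'=0.1777+0.0025\psi$. So $E-A_\delta$ is increasing for $\psi\ge0.4$. For $\delta=0.4$ it is also increasing on $[0.3,0.4]$, where $\psi A'_\delta<0.145$. The following values at left endpoints thus prove (17) on the stated ranges.

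| $\delta$ | range of $\psi$ | $A_\delta$ at left end | $E$ at left end |
|---|---|---|---|
| 0 | $[0.45,4.2]$ | < 0.2997 | > 0.3004 |
| 0.4 | $[0.3,0.4]$ | < 0.2211 | > 0.2279 |
| 0.78 | $[0.4,4.2]$ | < 0.2736 | > 0.2793 |

There remains $\delta=0$ with $\psi\in[0.3,0.45]$, where $\Psi=\Theta$. The second derivative of $\psi/\Theta(\psi)$ with respect to $\ln\psi$ has the sign of $1-2.2\psi+0.36\psi^2$, which is positive on this interval. At its two ends, $\psi/\Theta(\psi)$ is below 0.2260 and 0.2976. There, the function $0.1777(1+\ln(4.405\psi))$, which is affine in $\ln\psi$, is above 0.2272 and 0.2992. This completes the proof of (16).

*Subcase $d\le d_1$.* We have $d+R\in[\psi,\psi+d_1]$ and $B\le c+\lambda(d+R)$. So (2) and (16) give the claim.

*Subcase $d>d_1$.* Write $\sigma=\sigma(u)$ and define

$$\Lambda(x)=\begin{cases}1-1/\Theta(d+x),&-d\le x\le0,\\ 1-1/(1/u+\sigma x),&x\ge0.\end{cases}$$

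This function is concave, because $\sigma\le\Theta'(d)$. By (3), $f(S)\ge\Lambda(R)$. Since $R\in[\psi-d,\psi]$ and $B$ is affine in $R$, it suffices to prove

$$\Lambda(\psi-d)\ge0.85\,(c+\lambda\psi)\qquad\text{and}\qquad\Lambda(\psi)\ge0.85\,(P(u)+\lambda\psi).\tag{18}$$

The first inequality follows from (16) and $\Lambda(\psi-d)\ge G(\psi)$. The latter holds for $\psi\le d$ because $\Theta\ge\Psi$. If $\psi>d$, then $d_1=0.78$ and $\sigma=1.5$, so $\Theta(d)+\sigma(\psi-d)\ge\Psi(\psi)$.

For the second inequality, put $\kappa=\lambda\psi=0.1475/0.85$ and $\zeta=u\psi>\kappa$. After multiplication by $\psi$, it follows from

$$\frac\zeta{1+\sigma\zeta}\le0.1475\,(1+\ln(\zeta/\kappa)).\tag{19}$$

- If $\psi\le0.4$, then $d>0.4$ gives $\sigma\ge1.24$ and $\zeta\le0.28$. The function $\zeta/(1+1.24\zeta)$ is convex in $\ln\zeta$ on $[\kappa,0.28]$. At the two ends it is below 0.143 and 0.208, while the right-hand side is at least 0.1475 and 0.218.
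- If $\psi>0.4$, then $\sigma=1.5$. The right-hand side minus the left-hand side is positive at $\kappa$ and tends to infinity. Its stationary points solve $\zeta=0.1475(1+1.5\zeta)^2$. Its only local minimum is at $\zeta=1.3508\ldots$, where the two sides of (19) are $0.4463\ldots$ and $0.4501\ldots$.

This proves (19), hence (18) and the proposition. ∎

## Appendix D: Proofs of Propositions V.2 and III.1

Let $\varphi_p(n)$ be the mutual information of a panel of $n$ workers with error probability $p$, interpolated linearly between integers. It is nondecreasing, and it is concave by submodularity.

Suppose that $n\to\infty$ and $n(1-2p)^2\to s$. By the central limit theorem, the log-likelihood ratio given $\tau=1$ converges in law to $\mathcal N(2s,4s)$, which is its law for the Gaussian channel. The posterior entropy is a bounded continuous function of this ratio. Therefore

$$\varphi_p(n)\to1-\Gamma(s).\tag{20}$$

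### Proof of Proposition V.2

Take two tasks, unit loads and $C=W$. One worker is perfect on both tasks. Each task also has $n$ private workers with error probability $p$, where $n(1-2p)^2=1$ and $n$ is a square. These workers have error probability 1/2 on the other task. Then $\mathrm{OPT}=1+\varphi_p(n)$.

In (5), give each task its private workers and half of the perfect worker. Every linear bound evaluates to

$$\tfrac12\big(c+q(0)\big)+\tfrac12\big(c+2n\,q(h(p))\big)\ge\tfrac12\big(1+\varphi_p(2n)\big).$$

So the value of (5) is at least $1+\varphi_p(2n)$. By (20),

$$\frac{1+\varphi_p(n)}{1+\varphi_p(2n)}\to\frac{2-\Gamma(1)}{2-\Gamma(2)}<0.864.\qquad∎$$

### Proof of Proposition III.1

We adapt the gadget of Chakrabarty and Goel [6]. Consider systems of linear equations modulo 2 with exactly three variables per equation. Håstad [18] proved that, for every $\delta>0$, it is NP-hard to distinguish systems in which a fraction $1-\delta$ of the equations can be satisfied from those in which at most a fraction $1/2+\delta$ can.

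*Equalizing the degrees.* Let the system have $m$ equations. By duplicating them, we may take $m$ large, and $o(1)$ refers to $m\to\infty$. Put $M=2m^4$. If variable $i$ occurs $m_i$ times, replace it by $m_i$ copies. For each equation on $i,j,k$ and each triple of copies of these variables, write that equation $\lceil M/(m_im_jm_k)\rceil$ times.

The new system has $3m$ variables, each occurring between $M$ and $M+m^3$ times. Each old equation yields between $M$ and $M+m^3$ new ones. The optimal satisfied fraction changes by $o(1)$. In one direction, give all copies the value of the original variable. In the other, give each original variable the value of a random copy.

*The instance.* For each new variable $i$, create two tasks $(i,0)$ and $(i,1)$, and a *switch* worker who is perfect on both. For each equation and each of its four satisfying assignments $(b_i,b_j,b_k)$, create three workers. They have error probability $p=1/2-1/(4m^2)$ on the tasks $(i,b_i)$, $(j,b_j)$ and $(k,b_k)$. All other error probabilities are 1/2, all loads are 1, and $C=W$. Note that $(1-2p)^2=1/(2M)$.

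We may assume that every switch is assigned to one of its two tasks, which then yields exactly one bit. Call the other task *active*. The active tasks define a truth assignment.

*Completeness.* Activate the tasks of an assignment that satisfies a fraction $1-\delta-o(1)$ of the equations. In a satisfied equation, three workers are useful to all three active tasks, and each active task has three further workers useful only to it. So each of these tasks can receive four workers from that equation.

Active tasks then have at most $4(M+m^3)$ workers each, and at least $4M(1-\delta-o(1))$ on average. By concavity and (20),

$$\frac{\mathrm{OPT}}{3m}\ge1+(1-\delta)(1-\Gamma(2))-o(1).$$

*Soundness.* Suppose that every assignment satisfies at most a fraction $1/2+\delta+o(1)$ of the equations. In a violated equation, flipping all three values gives a satisfying assignment, whose three workers are useless to all active tasks. Such an equation supplies at most 9 useful workers instead of 12.

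Active tasks therefore have at most $(3.5+\delta+o(1))M$ useful workers on average. By concavity and (20),

$$\frac{\mathrm{OPT}}{3m}\le2-\Gamma(1.75+\delta/2)+o(1).$$

By (12), $\Gamma(1.75)>0.323$. As $\delta\to0$ and $m\to\infty$, the ratio of the two bounds tends to

$$\frac{2-\Gamma(1.75)}{2-\Gamma(2)}<\frac{1.677}{1.7214}<0.975.\qquad∎$$
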